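\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\AUC}{\mathrm{AUC}}

\title{\bf Efficient and uniformly valid inference on discrimination measures with censored survival data and general markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concordance index is often reported for a linear scoring rule whose coefficients are estimated from the same censored data. Breum and Martinussen gave an efficient influence function for this problem under the condition that one marker is continuous and has a non-zero coefficient. We show that this condition is neither necessary nor sufficient for an efficient influence function to exist. We give the exact condition, and we correct the term that accounts for estimation of the coefficients. We then construct a single confidence interval with three properties. Its asymptotic coverage holds uniformly over bounded marker distributions of any type, including tied scores and vanishing coefficients. It is asymptotically the efficient Wald interval at every distribution where an efficient influence function exists. At every distribution, regular or not, it shrinks to the true value at the best rate available to any locally valid interval, and we identify this rate. The nuisance functions may be fitted by data-adaptive methods, and no density estimate or bandwidth is needed. Corresponding results are given for the time-dependent area under the ROC curve.
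\end{abstract}

\section{Introduction}\label{sec:intro}

Prognostic markers are commonly assessed by combining them into a score and asking how well the score orders subjects by their event times. The usual summaries are the c-index \citep{harrell}, the concordance probability \citep{gonen} and the time-dependent area under the ROC curve, $\AUC_t$ \citep{heagerty}. For two random subjects $i$ and $j$ and a time horizon $\tau$, the first two are rescalings of
\[
\Psi_\tau=\Pr(i\text{ has the higher score, and fails before }j\text{ and by time }\tau).
\]
Classical estimators deal with censoring through a Cox model for the event time \citep{gonen} or through a model for the censoring time \citep{uno,gerds}.

\citet{bm} freed the problem from both models. They let the score be $\beta(P)^TX$, where $\beta(P)$ is a nonparametric estimand, and their main theorem gives an efficient influence function (eif) for $\Psi_\tau$. The theorem assumes that some marker is continuous and has a non-zero coefficient. They build one-step estimators on it and recommend the bootstrap for inference. In closely related work, \citet{wolock} obtain efficient and doubly robust estimators for the score that maximizes the discrimination measure, under conditions ensuring that estimation of the score has no first order effect; see \citet{escanciano} for the uncensored AUC. For other linear scores, estimation of the coefficients contributes a gradient term, which is familiar from rank statistics with smooth marker densities \citep{sherman,uno,feng}.

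These results rely on the measure being smooth in the coefficients. This may fail when markers are discrete, when scores cluster, or when the markers carry little information, and the analyst does not know beforehand whether it does. Without differentiability, regular estimation and the bootstrap generally break down \citep{hirano,fang}. A standard remedy is to take the worst case over a confidence set for the coefficients \citep{berger}. It has been refined to reduce or remove the loss in regular cases \citep{robins,chaudhuri,andrews}, and \citet{laber} give adaptive intervals for the related problem of classification error. The level of the preliminary confidence set poses a dilemma, however. A fixed error probability costs length in regular cases. A vanishing one enlarges the set, which can cost rate in irregular cases.

We strengthen the theorem of \citet{bm} in three ways.

First, we determine exactly when $\Psi_\tau$ has an eif (Theorem \ref{thm:eif}). A continuous marker is not needed. Nor is it enough: under the continuity condition, the best attainable rate can be $n^{-\gamma}$ for any $\gamma\in(0,1/2)$. We also find that the constant multiplying the influence function of $\beta$ in their formula must be replaced, even under a Cox model.

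Second, we give a confidence interval that is uniformly valid whether or not an eif exists, and that is asymptotically the efficient Wald interval whenever one does (Theorem \ref{thm:ci}).

Third, we find the optimal rate at each individual distribution, and show that the same interval and its centre attain it (Theorem \ref{thm:rate}). Thus validity, efficiency and the optimal rate can be had together. We are not aware of an earlier result of this kind for a discrimination measure, with or without censoring.

Section \ref{sec:prelim} fixes notation and defines the estimands. Section \ref{sec:est} contains the eif, the estimator and the interval, and Section \ref{sec:large} states their large sample properties. Section \ref{sec:ex} works through three examples, and Section \ref{sec:concl} discusses limitations. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

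We observe $n$ independent copies of $O=(\tilde T,\Delta,X)\sim P$. Here $X\in\mathbb R^d$ holds the markers, $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Given $X=x$, the event time $T$ has hazard $\lambda(u\mid x)$, cumulative hazard $\Lambda$, survival function $S$ and density $f=S\lambda$. The censoring time $C$ has survival function $K_C(u\mid x)$. Put $N(u)=I(\tilde T\le u,\Delta=1)$ and $dM(u)=dN(u)-I(\tilde T\ge u)\,d\Lambda(u\mid X)$.

We write $\Pn$ for the empirical measure, $\Gn=n^{1/2}(\Pn-P)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm. The oscillation of a function on a set is $\osc_{\cB}F=\sup_{\cB}F-\inf_{\cB}F$. The dimension $d$ and two times $0<t\le\tau$ are fixed.

\begin{assumption}\label{as:model}
$T$ and $C$ are independent given $X$. For a constant $B$, we have $|X|\le B$, the eigenvalues of $\var(X)$ are at least $1/B$, $\Lambda(\tau\mid X)\le B$, $K_C(\tau\mid X)\ge1/B$, and $1/B\le\lambda(u\mid X)\le B$ for $u\in[t/2,t]$.
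\end{assumption}

Let $\mathcal P_B$ be the set of such distributions. The markers may be discrete, continuous, singular or any mixture of these.

Our submodels are $dP_\theta=(1+\theta^Ts)\,dP$, where $s$ is a finite vector of bounded mean zero functions of $O$. An estimand $\Psi$ has eif $D^*$ at $P$ if $D^*$ has mean zero and finite variance and, for every such $s$, the map $\theta\mapsto\Psi(P_\theta)$ is differentiable at $0$ with gradient $P(D^*s)$. These scores are dense among the mean zero functions in $L_2(P)$. Hence $D^*$ is unique, and $\|D^*\|^2$ is the nonparametric efficiency bound.

\subsection{Discrimination measures}

Since scores may be tied, we count a tie as one half. Let
\[
J_b(x)=\frac{1+\sgn(b^Tx)}2,\qquad h(x_1,x_2)=\int_0^\tau S(u\mid x_2)f(u\mid x_1)\,du .
\]
For two independent subjects, the concordance of the score $b^TX$ is
\begin{equation}\label{eq:psi}
\psi(b)=\psi_P(b)=E\{J_b(X_1-X_2)I(T_1<T_2,\,T_1\le\tau)\}=E\{J_b(X_1-X_2)h(X_1,X_2)\}.
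\end{equation}
For the score $Y=\beta(P)^TX$, the estimands are
\[
\Psi_\tau=\psi(\beta),\qquad K_\tau=2\psi(\beta),\qquad C_\tau=\frac{\psi(\beta)}{2\psi(0)} .
\]
When $Y$ is continuous, $K_\tau$ and $C_\tau$ are the truncated concordance probability and c-index of \citet{bm}. Their continuity condition (their Assumption 2), which we do not impose, is the following.
\begin{itemize}
\item[(W)] $X=(V,W)$, the scalar marker $W$ has a conditional density $f_{W\mid V}$, and $\beta_W\ne0$.
\end{itemize}

\subsection{The estimand $\beta(P)$}

Like \citet{bm}, we use the assumption-lean coefficient \citep{vansteelandt}
\[
\beta(P)=\var(X)^{-1}\cov[X,g\{S(t\mid X)\}].
\]
The link $g$ is twice continuously differentiable on $(0,1)$ and $g'$ has no zero. For $g(x)=\log(-\log x)$, $\beta$ equals the regression coefficient when a Cox model holds.

Our formulas are shortest in terms of the doubly robust transformation of $I(T>u)$ \citep{rubin},
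\begin{equation}\label{eq:A}
A(u)=S(u\mid X)\left\{1-\int_0^u\frac{dM(v)}{S(v\mid X)K_C(v-\mid X)}\right\},
\end{equation}
which has conditional mean $S(u\mid X)$. With $G=g\{S(t\mid X)\}+g'\{S(t\mid X)\}\{A(t)-S(t\mid X)\}$, the eif of $\beta$ \citep[Theorem 2]{bm} reads
\begin{equation}\label{eq:betadot}
\dot\beta=\var(X)^{-1}(X-EX)\{G-EG-\beta^T(X-EX)\}.
\end{equation}
We put $\Omega=\var(\dot\beta)$.

\section{Estimation}\label{sec:est}

\subsection{The efficient influence function}

Let $A_i$ be the process \eqref{eq:A} for subject $i$, and define $H(O_1,O_2)=-\int_0^\tau A_2(u)\,dA_1(u)$. Its conditional mean given the markers is $h(X_1,X_2)$. For a fixed $b$, the eif of $\psi(b)$ is
\begin{equation}\label{eq:phi}
\phi_b(O_1)=E\{J_b(X_1-X_2)H(O_1,O_2)+J_b(X_2-X_1)H(O_2,O_1)\mid O_1\}-2\psi(b);
\end{equation}
compare \citet{wolock}. The next theorem says what happens when $b$ is replaced by $\beta(P)$.

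\begin{theorem}\label{thm:eif}
Under Assumption \ref{as:model}, each of $\Psi_\tau$, $K_\tau$ and $C_\tau$ has an eif at $P$ if and only if
\begin{itemize}
\item[\rm(R1)] $P(Y_1=Y_2,\ X_1\ne X_2)=0$, and
\item[\rm(R2)] the function $\psi$ is differentiable at $\beta$.
\end{itemize}
In that case
\begin{equation}\label{eq:eif}
D^*_{\Psi_\tau}=\phi_\beta+\nabla\psi(\beta)^T\dot\beta .
\end{equation}
Sufficiency and formula \eqref{eq:eif} also hold for any other coefficient $\beta(P)$ that has an eif $\dot\beta$.
\end{theorem}

We call $P$ \emph{regular} if (R1) and (R2) hold. The following proposition helps to check this.

\begin{proposition}\label{prop:reg}
Let Assumption \ref{as:model} hold.
\begin{itemize}
\item[\rm(a)] If {\rm(W)} holds and $E[\{\int f_{W\mid V}(w\mid V)^2dw\}^{1/2}]<\infty$, then $P$ is regular. With $f_Y$ the density of $Y$,
\[
\nabla\psi(\beta)=\int E\{(X_1-X_2)h(X_1,X_2)\mid Y_1=Y_2=y\}f_Y(y)^2\,dy .
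\]
\item[\rm(b)] Suppose a Cox model holds and $g(x)=\log(-\log x)$. For any marker distribution, {\rm(R2)} holds with $\nabla\psi(\beta)=0$, and $|\psi(b)-\psi(\beta)|\le2B|b-\beta|$ for all $b$.
\item[\rm(c)] For any $P$, conditions {\rm(R1)} and {\rm(R2)} hold with $\beta$ replaced by Lebesgue-almost any $b\in\mathbb R^d$.
\end{itemize}
\end{proposition}

Part (b) reflects the fact that the true index maximizes rank correlation \citep{han}.

In our notation, Theorem 1 of \citet{bm} asserts that the eif is $\phi_\beta+\tilde H(\beta)\dot\beta$; see Appendix \ref{app:eif}. Their constant $\tilde H(\beta)$ comes from varying $\beta$ in the distribution of $Y$ while the conditional law of $T$ given $Y$ is held fixed. That law also changes with $\beta$, and Section \ref{sec:cox} shows that the omission matters. Their estimator is not affected by the value of the constant, since they drop this term when computing it.

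\subsection{One-step estimator}

Take $n=2m$ for simplicity and split the sample into two halves. For a subject in either half, compute $\hat A$ and $\hat G$ from survival functions $\hat S$ and $\hat K_C$ fitted on the other half, with $d\hat\Lambda(u)=-d\hat S(u)/\hat S(u-)$. Let $\hat\beta$ be the least squares slope of $\hat G_i$ on $X_i$. This is the cross-fitted one-step estimator of \citet{bm}. Let $\hat{\dot\beta}_i$ be the sample version of \eqref{eq:betadot}, and put $\hat\Omega=n^{-1}\sum_i\hat{\dot\beta}_i\hat{\dot\beta}{}_i^T$.

Write $i\sim j$ if $i\ne j$ belong to the same half, and let $\hat H_{ij}=-\int_0^\tau\hat A_j\,d\hat A_i$. Define
\begin{align*}
\hat\psi(b)&=\frac1{n(m-1)}\sum_i\sum_{j\sim i}J_b(X_i-X_j)\hat H_{ij},\\
\hat\phi_{b,i}&=\frac1{m-1}\sum_{j\sim i}\{J_b(X_i-X_j)\hat H_{ij}+J_b(X_j-X_i)\hat H_{ji}\}-2\hat\psi(b).
\end{align*}
Our estimator is $\hat\Psi_\tau=\hat\psi(\hat\beta)$. The idea of debiasing each subject before forming pairs is taken from \citet{wolock}. It makes an estimate of the law of $T$ given $Y$ unnecessary.

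\subsection{Confidence interval}\label{sec:ci}

A Wald interval needs the slope of $\psi$ at $\beta$, which may not exist. We therefore try every slope $a\in\mathbb R^d$, and charge each for how badly it describes $\hat\psi$ near $\hat\beta$. Let $\hat\cB(r)=\{b:n(b-\hat\beta)^T\hat\Omega^{-1}(b-\hat\beta)\le r^2\}$ and
\begin{align*}
\hat\sigma(a)^2&=n^{-1}\sum_i\bigl(\hat\phi_{\hat\beta,i}+a^T\hat{\dot\beta}_i\bigr)^2,\\
\hat\Gamma(a,r)&=n^{1/2}\osc_{b\in\hat\cB(3r)}\{\hat\psi(b)-a^Tb\},\\
\hat\mu(r)&=E_\xi\Bigl(\osc_{b\in\hat\cB(3r)}n^{-1/2}\sum_i\xi_i\hat\phi_{b,i}\Bigr).
\end{align*}
The last expectation is over independent standard normal variables $\xi_i$, with the data held fixed. Thus $\hat\sigma(a)$ is the standard deviation that slope $a$ would imply, $\hat\Gamma$ measures the departure from linearity, and $\hat\mu$ measures how much of that departure could be hidden by noise.

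Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ standard normal quantile. Put $p(r)=\Pr(\chi^2_d>r^2)+2e^{-(r-1)^2/\pi}$. Let $r_0$ be the smallest integer $r_0\ge3(z+1)$ such that
\begin{equation}\label{eq:r0}
\Pr(|\xi_1|>z+2^{-r})+p(r)\le\alpha\quad\text{for all integers }r\ge r_0 .
\end{equation}
It exists because $p(r)=o(2^{-r})$, and it depends only on $\alpha$ and $d$. The proposed interval is
\begin{equation}\label{eq:ci}
\hat I=\hat\Psi_\tau\pm n^{-1/2}\hat w,\qquad
\hat w=\inf_{a,r}\bigl\{(z+2^{3-r})\hat\sigma(a)+4\hat\Gamma(a,r)+8r\hat\mu(r)\bigr\},
\end{equation}
where the infimum is over $a\in\mathbb R^d$ and integers $r>r_0$. If $\hat\Omega$ is singular we take $\hat I=\mathbb R$.

A large $r$ brings the critical value close to $z$, but requires $\hat\psi$ to be nearly linear over a wide region. The data decide how far to go, in the spirit of \citet{lepski}. Widening a Gaussian procedure by a measure of nonlinearity is also the idea behind the curvature bounds of \citet{mikusheva} for smooth restrictions.

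\subsection{Estimators of $K_\tau$, $C_\tau$ and $\AUC_t$}\label{sec:ratio}

For $K_\tau$ we multiply by two. For $C_\tau$ we replace $\psi$ and $\phi_b$ everywhere, and likewise their estimates, by
\begin{equation}\label{eq:ratio}
\frac{\psi(b)}{2\psi(0)}\qquad\text{and}\qquad\frac{\phi_b-\phi_0\,\psi(b)/\psi(0)}{2\psi(0)} .
\end{equation}
For $\AUC_t$ we use the same ratios, starting from $h(x_1,x_2)=\{1-S(t\mid x_1)\}S(t\mid x_2)$ and $H=\{1-A_1(t)\}A_2(t)$.

\section{Large sample and robustness properties}\label{sec:large}

Unless we say that $P$ is fixed, it may change with $n$ in any way within $\mathcal P_B$. The quality of the nuisance estimators is measured by
\begin{align*}
\delta_n(x)&=\sup_{u\le\tau}|\hat S-S|(u\mid x)+\sup_{u\le\tau}|\hat K_C-K_C|(u\mid x),\\
R_n(u,x)&=\hat S(u\mid x)\int_0^u\left\{\frac{K_C(v-\mid x)}{\hat K_C(v-\mid x)}-1\right\}\frac{S(v\mid x)}{\hat S(v\mid x)}\,d(\hat\Lambda-\Lambda)(v\mid x),
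\end{align*}
and $\bar R_n(x)=\sup_{u\le\tau}|R_n(u,x)|$.

\begin{assumption}\label{as:nuis}
For each half, $\hat S(\tau\mid x)$, $\hat K_C(\tau\mid x)$ and $1-\hat S(t\mid x)$ are bounded below by a positive constant, and
\[
P\delta_n=o_P(1),\qquad P\bar R_n=o_P(n^{-1/2}),\qquad\|\hat S(t\mid\cdot)-S(t\mid\cdot)\|=o_P(n^{-1/4}).
\]
\end{assumption}

This is a precise form of the rate requirements in Section 4 of \citet{bm}. The term $R_n$ is the usual product remainder, and it vanishes if either working model is exact. The last condition is used only for $\hat\beta$ and can be dropped when $g$ is affine.

\begin{theorem}\label{thm:ci}
Let Assumptions \ref{as:model} and \ref{as:nuis} hold.
\begin{itemize}
\item[\rm(a)] Along any such sequence of distributions, $\liminf_n\Pr\{\Psi_\tau(P)\in\hat I\}\ge1-\alpha$.
\item[\rm(b)] If $P$ is fixed and regular, then
\[
n^{1/2}(\hat\Psi_\tau-\Psi_\tau)=\Gn D^*_{\Psi_\tau}+o_P(1),\qquad\hat w=z\|D^*_{\Psi_\tau}\|+o_P(1).
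\]
\end{itemize}
The same holds for $K_\tau$ and $C_\tau$.
\end{theorem}

By (a), coverage is uniform over every subset of $\mathcal P_B$ on which Assumption \ref{as:nuis} holds uniformly. By (b) and Theorem \ref{thm:eif}, the estimator and the interval are efficient at every distribution where an eif exists.

To describe what can be achieved elsewhere, define
\[
\omega(\delta)=\sup_{|b-\beta|\le\delta}|\psi(b)-\psi(\beta)| .
\]
Such moduli are a classical way to express optimal rates \citep{donoho}, and benchmarks for confidence intervals at an individual distribution were studied by \citet{cai}. A \emph{local perturbation} of $P$ is a sequence $dP'=(1+n^{-1/2}s_n)\,dP$ with $s_n$ uniformly bounded and of mean zero. A confidence set is \emph{locally valid} if its asymptotic coverage is at least $1-\alpha$ along every local perturbation.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:model} and \ref{as:nuis} hold. For any positive sequence $\varepsilon_n$, the following are equivalent.
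\begin{itemize}
\item[\rm(i)] $n^{-1/2}+\omega(rn^{-1/2})=O(\varepsilon_n)$ for every $r>0$.
\item[\rm(ii)] Some estimator of $\Psi_\tau(P')$ has error $O_{P'}(\varepsilon_n)$ along every local perturbation $P'$.
\item[\rm(iii)] Some locally valid confidence set $I$ satisfies $\sup_{y\in I}|y-\Psi_\tau(P)|=O_P(\varepsilon_n)$.
\item[\rm(iv)] The estimator $\hat\Psi_\tau$ satisfies {\rm(ii)} and the interval $\hat I$ satisfies {\rm(iii)}.
\end{itemize}
The same holds for $K_\tau$ and $C_\tau$.
\end{theorem}

The competitors in (ii) and (iii) may be designed with knowledge of $P$, whereas $\hat I$ uses none. For a fixed $P$, the theorem shows that the root-$n$ rate is attainable exactly when $\omega(\delta)=O(\delta)$.

\begin{corollary}\label{cor:auc}
Let Assumptions \ref{as:model} and \ref{as:nuis} hold, and consider $\AUC_t$ with $\psi$ and $\phi_b$ as in Section \ref{sec:ratio}. Under {\rm(R1)}, it has an eif if and only if {\rm(R2)} holds, and then \eqref{eq:eif} and Theorem \ref{thm:ci}(b) apply. Theorems \ref{thm:ci}(a) and \ref{thm:rate} apply, without {\rm(R1)} or {\rm(R2)}, if there is a constant $c>0$ such that $\inf_a\|\phi_b+a^T\dot\beta\|\ge c$ whenever $b\ne0$ and $|b-\beta|\le c$.
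\end{corollary}

\section{Examples}\label{sec:ex}

In these examples the censoring distribution is arbitrary, subject to Assumption \ref{as:model}. We use the following identity, obtained from \eqref{eq:psi} by exchanging the two subjects. With $D=X_1-X_2$,
\begin{equation}\label{eq:sym}
\psi(b)-\psi(\beta)=\tfrac14E\bigl[\{\sgn(b^TD)-\sgn(\beta^TD)\}\{h(X_1,X_2)-h(X_2,X_1)\}\bigr].
\end{equation}

\subsection{Proportional hazards}\label{sec:cox}

Let $d=1$ and let $X=W$ have a smooth density supported in $(0,1)$. Take $\lambda(u\mid w)=e^w$ and $g(x)=\log(-\log x)$, so that $\beta=1$. Rescaling a score does not change its ordering, so $\nabla\psi(\beta)=0$. The constant of \citet{bm} is instead
\[
\tilde H(\beta)=\frac d{db}\Big|_{b=1}E\left[I(W_1>W_2)\,\frac{1-\exp\{-\tau(e^{bW_1}+e^{bW_2})\}}{1+e^{b(W_2-W_1)}}\right].
\]
For $W_1>W_2>0$ the numerator has a positive derivative in $b$ and the denominator a negative one. Hence $\tilde H(\beta)>0$. Since $\dot\beta\ne0$, the function $\phi_\beta+\tilde H(\beta)\dot\beta$ is not the eif.

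\subsection{Discrete and uninformative markers}

Suppose $X$ has finite support and the support points have distinct scores. Then $\psi$ is constant near $\beta$, so the eif exists and equals $\phi_\beta$, although (W) fails. Suppose instead that exactly one pair $x_1,x_2$ of support points is tied and $h(x_1,x_2)\ne h(x_2,x_1)$. Then $\omega(0+)>0$ by \eqref{eq:sym}, and no locally valid interval shrinks to the true value.

If $T$ is independent of $X$, then $\beta=0$ and $\psi$ is constant. Condition (R1) fails, so there is no eif, even for continuous markers. The interval $\hat I$ remains valid and has length $O_P(n^{-1/2})$. By Proposition \ref{prop:reg}(b), with the link used there, it has this length along every sequence of Cox models, however weak or discrete the markers are.

\subsection{A continuous marker with no root-$n$ estimator}

Fix $\gamma\in(0,1/2)$. Let $L$ be uniform on $\{-1,0,1\}$. Given $L$, let $U\in[-1/4,1/4]$ have density proportional to $|u|^{\gamma-1}$ if $L=0$, and be uniform otherwise. Let $V$ be an independent Bernoulli$(1/2)$ variable. Put $W=L+U+V$, and let the hazard be $1+\ell$, where $\ell=I(|W-1|<1/2)=I(L+V=1)$.

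The variables $V$ and $W-V$ are independent, $\cov(\ell,V)=0$ and $\cov(\ell,W-V)=1/6$. Since $g\{S(t\mid X)\}$ is a non-constant affine function of $\ell$, we get $Y=\beta_W(W-V)$ with $\beta_W\ne0$. Thus (W) holds. Moreover, $h(X_1,X_2)-h(X_2,X_1)=c(\ell_1-\ell_2)$ with $c=(1-e^{-3\tau})/3$.

Let $p_l(\delta)=\Pr(|U_1-U_2|\le\delta\mid L_1=L_2=l)$. Then $p_{\pm1}(\delta)\le4\delta$ and $p_0(\delta)\asymp\delta^{2\gamma}$. For the lower bound on $p_0$, require $|U_1|,|U_2|\le\delta/2$. For the upper bound, the density of $U_1-U_2$ at $x$ is $O(|x|^{2\gamma-1})$.

Now take $b^TX=\beta_W(W-V+\delta V)$ with $0<\delta<1/2$. Only pairs with $V_1\ne V_2$ and $L_1=L_2$ can change order, and \eqref{eq:sym} gives
\[
|\psi(b)-\psi(\beta)|=\frac c{72}\,|p_0(\delta)-p_1(\delta)| .
\]
In the other direction, $\omega(\delta)\le\Pr(|Y_1-Y_2|\le2B\delta)=O(\delta^{2\gamma})$. Hence $\omega(\delta)\asymp\delta^{2\gamma}$. There is no eif, and by Theorem \ref{thm:rate} the optimal rate is $n^{-\gamma}$. Here $f_{W\mid V}$ belongs to $L_q$ for every $q<1/(1-\gamma)$, so the exponent $2$ in Proposition \ref{prop:reg}(a) cannot be lowered.

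\section{Concluding remarks}\label{sec:concl}

For the concordance measures, the existence of an eif is decided by two things: ties between distinct marker values, and differentiability of $\psi$ at $\beta$. The attainable rate is decided by the local modulus of $\psi$. The interval \eqref{eq:ci} adapts to all of these from the data.

The results are asymptotic, for a fixed number of bounded markers. The constants in \eqref{eq:ci} were chosen to keep the proof short. We expect the interval to be quite conservative in moderate samples, and we have not studied it numerically. At irregular distributions we prove optimality of the rate but not of the constant. For $\AUC_t$, uniform coverage is proved under a variance condition that is automatic for the concordance measures.

We have not treated the difference between two nested scores. There the eif can vanish identically, and a second order analysis would be needed.

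\appendix
\section{Appendix}

We write $\lesssim$ for inequality up to a constant depending only on $B,d,t,\tau,g$, on the lower bound in Assumption \ref{as:nuis}, and on the dimension and bound of any score involved. Time integrals are over $(0,u]$. Outer probability is used where a supremum is not measurable.

\subsection{Derivation of the efficient influence function}\label{app:eif}

\begin{lemma}\label{lem:dr}
Treat $\hat S$ and $\hat K_C$ as fixed and bounded away from zero on $[0,\tau]$. Then $\hat A$ has total variation $\lesssim1$, $\sup_u|\hat A-A|\lesssim\delta_n(X)$, and $E\{\hat A(u)\mid X\}=S(u\mid X)+R_n(u,X)$. Furthermore $|\hat H|\lesssim1$,
\[
|\hat H-H|\lesssim\delta_n(X_1)+\delta_n(X_2),\qquad|E(\hat H\mid X_1,X_2)-h(X_1,X_2)|\lesssim\bar R_n(X_1)+\bar R_n(X_2).
\]
\end{lemma}

\begin{proof}
Suppress $X$. Since $d(1/\hat S)=d\hat\Lambda/\hat S$,
\[
\hat A(u)=\hat S(u)\left\{1-\frac{N(u)}{\hat S(\tilde T)\hat K_C(\tilde T-)}+\int_0^{u\wedge\tilde T}\frac{d(1/\hat S)(v)}{\hat K_C(v-)}\right\}.
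\]
This gives the variation bound and, after an integration by parts, the bound on $\hat A-A$. Next, $E\{d\hat M(v)\mid X\}=S(v)K_C(v-)\,d(\Lambda-\hat\Lambda)(v)$ and $d(S/\hat S)=(S/\hat S)\,d(\hat\Lambda-\Lambda)$. Therefore
\[
E\{\hat A(u)\mid X\}=\hat S(u)\left\{1+\int_0^u\frac{K_C(v-)}{\hat K_C(v-)}\,d(S/\hat S)(v)\right\}=S(u)+R_n(u).
\]
The bilinear map $(A_1,A_2)\mapsto-\int A_2\,dA_1$ is Lipschitz in the supremum norm on sets of uniformly bounded functions of uniformly bounded variation, again by integration by parts. Apply this to the processes, and then, using independence, to their conditional means.
\end{proof}

\begin{lemma}\label{lem:path}
Uniformly over $P\in\mathcal P_B$ and $b\in\mathbb R^d$, for small $\theta$ we have $P_\theta\in\mathcal P_{2B}$ and
\begin{equation}\label{eq:path}
\psi_{P_\theta}(b)=\psi(b)+\theta^TP(\phi_bs)+O(|\theta|^2).
\end{equation}
The map $\theta\mapsto\beta(P_\theta)$ has bounded second derivatives near $0$, and its derivative at $0$ is $P(\dot\beta s^T)$.
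\end{lemma}

\begin{proof}
The law $P_\theta$ is generated by conditionally independent times with
\[
\lambda_\theta(u\mid x)=\lambda(u\mid x)\frac{1+\theta^Ts(u,1,x)}{1+\theta^TE(s\mid\tilde T\ge u,X=x)},\qquad
K_{C,\theta}(u\mid x)=\frac{P_\theta(\tilde T>u\mid x)}{S_\theta(u\mid x)} .
\]
These formulas give membership of $\mathcal P_{2B}$ and the smoothness of $\beta(P_\theta)$. They also show that $\lambda_\theta=\lambda\{1+O(|\theta|)\}$ and $K_{C,\theta}=K_C+O(|\theta|)$.

Apply Lemma \ref{lem:dr} with true law $P_\theta$ and working functions $S,K_C$. The remainder is a product of two $O(|\theta|)$ factors, so
\begin{equation}\label{eq:swap}
E_\theta\{A(u)\mid X\}=S_\theta(u\mid X)+O(|\theta|^2),
\end{equation}
and $\psi_{P_\theta}(b)=E_\theta\{J_b(X_1-X_2)H(O_1,O_2)\}+O(|\theta|^2)$. Expanding the product of the two densities gives \eqref{eq:path}. By \eqref{eq:swap} and Taylor's formula, $E_\theta(G\mid X)=g\{S_\theta(t\mid X)\}+O(|\theta|^2)$. Up to $O(|\theta|^2)$, then, $\beta(P_\theta)$ is the least squares slope under $P_\theta$ of the fixed variable $G$. That slope has influence function \eqref{eq:betadot}.
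\end{proof}

The next lemma provides directions that change the concordance but leave $\beta$ unchanged to first order.

\begin{lemma}\label{lem:score}
Let $P\in\mathcal P_B$.
\begin{itemize}
\item[\rm(a)] The eigenvalues of $\Omega$ are $\asymp1$. For each $b\ne0$ there is a mean zero $s_b$ with $|s_b|\lesssim1$, $P(\dot\beta s_b)=0$, $P(\phi_0s_b)=0$ and $P(\phi_bs_b)\gtrsim1$.
\item[\rm(b)] If {\rm(R1)} fails, there are $e\in\mathbb R^d$ and a bounded mean zero $s$ with $P(\dot\beta s)=0$ and
$\lim_{\epsilon\downarrow0}P\{(\phi_{\beta+\epsilon e}-\phi_\beta)s\}>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\var\{A(t)\mid X\}\ge S(t\mid X)\{1-S(t\mid X)\}\gtrsim1$. Together with \eqref{eq:betadot} and boundedness, this gives the claim on $\Omega$.

Put $m_b(u,x)=E[\sgn\{b^T(x-X)\}f(u\mid X)]$. Integration by parts in \eqref{eq:phi} gives
\[
\phi_b=c_b(X)-q_b(X)A(\tau)-\int_0^\tau m_b(u,X)A(u)\,du,
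\]
where $c_b(x)=EJ_b(x-X)-2\psi(b)$ and $q_b(x)=E\{J_b(x-X)S(\tau\mid X)\}$. Let $w$ be the tent function of height one supported on $[t/2,t]$. For a set $\mathcal X$ of marker values, define
\[
s=I(X\in\mathcal X)\int_{t/2}^t\frac{w'(u)\,dM(u)}{\lambda(u\mid X)K_C(u-\mid X)} .
\]
Then $|s|\lesssim1$ and $E(s\mid X)=0$. The covariation formula for martingale integrals gives $E\{A(u)s\mid X\}=-I(X\in\mathcal X)S(u\mid X)w(u)$. Since $w(t)=w(\tau)=0$ and $m_0=0$, we obtain $P(\dot\beta s)=0$, $P(\phi_0s)=0$ and
\begin{equation}\label{eq:cov}
P(\phi_bs)=E\Bigl\{I(X\in\mathcal X)\int_{t/2}^tm_b(u,X)S(u\mid X)w(u)\,du\Bigr\}.
\end{equation}

For (a), take $\mathcal X=\{x:|x|\le B,\ P(b^TX>b^Tx)\le\eta\}$, which has probability at least $\eta$. For $|x|\le B$,
\[
|b|^2/B\le E\{b^T(X-x)\}^2\le4B^2|b|^2P(b^TX\ne b^Tx).
\]
Also $e^{-B}/B\le f\le B$ on $[t/2,t]$. For $x\in\mathcal X$ it follows that
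\[
m_b(u,x)\ge(e^{-B}/B)\{(4B^3)^{-1}-\eta\}-B\eta .
\]
This is $\gtrsim1$ for a small $\eta$ depending only on $B$, and \eqref{eq:cov} proves (a).

If (R1) fails, $Y$ has an atom $y_0$ such that $X$ is not degenerate given $Y=y_0$. Choose $e$ so that $e^TX$ is not degenerate given $Y=y_0$. By dominated convergence, for $\beta^Tx=y_0$ and $u\in[t/2,t]$,
\[
m_{\beta+\epsilon e}(u,x)-m_\beta(u,x)\to E[\sgn\{e^T(x-X)\}I(Y=y_0)f(u\mid X)]\qquad(\epsilon\downarrow0).
\]
Take $\mathcal X=\{x:\beta^Tx=y_0,\ P(e^TX>e^Tx\mid Y=y_0)\le\eta\}$, which has positive probability. The largest conditional atom of $e^TX$ has mass less than one. As before, the limit is therefore bounded below by a positive constant on $\mathcal X$ when $\eta$ is small. Now (b) follows from \eqref{eq:cov}.
\end{proof}

Let $s$ be a bounded scalar score with $P(\dot\beta s)=0$. Consider the submodel with score vector $(\dot\beta,s)$ and parameter $\theta=(\theta_1,\vartheta)$. By Lemmas \ref{lem:path} and \ref{lem:score}(a) and the inverse function theorem, we can reparametrize it by $(b,\vartheta)$, where $b=\beta(P_\theta)$ \emph{exactly}. This works on a neighbourhood of $(\beta,0)$ of radius $\gtrsim1$, and $\theta_1=\Omega^{-1}(b-\beta)+O(|b-\beta|^2+\vartheta^2)$. By \eqref{eq:path}, the value of $\Psi_\tau$ at this point of the submodel is
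\begin{equation}\label{eq:F}
F(b,\vartheta)=\psi(b)+P(\phi_b\dot\beta^T)\Omega^{-1}(b-\beta)+\vartheta P(\phi_bs)+O(|b-\beta|^2+\vartheta^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:eif}]
Under (R1), $J_b(X_1-X_2)\to J_\beta(X_1-X_2)$ almost surely as $b\to\beta$, so $\|\phi_b-\phi_\beta\|\to0$. If (R2) also holds, put $b=\beta(P_\theta)$ in \eqref{eq:path} and apply the chain rule to get \eqref{eq:eif}. This uses only that $\beta$ has eif $\dot\beta$.

Conversely, suppose $\Psi_\tau$ has an eif. Then $F$ is differentiable at $(\beta,0)$ for every admissible $s$. Hence, for every $e$,
\[
F(\beta+\epsilon e,\epsilon)-F(\beta+\epsilon e,0)-F(\beta,\epsilon)+F(\beta,0)=o(\epsilon).
\]
By \eqref{eq:F}, the left side is $\epsilon P\{(\phi_{\beta+\epsilon e}-\phi_\beta)s\}+O(\epsilon^2)$. Lemma \ref{lem:score}(b) now forces (R1). Then $\phi_b\to\phi_\beta$, so the second term of \eqref{eq:F} is differentiable at $b=\beta$. Differentiability of $F(\cdot,0)$ then gives (R2).

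Finally, $\psi_P(0)$ is positive and has eif $\phi_0$ by \eqref{eq:path}. So $C_\tau$ has an eif exactly when $\Psi_\tau$ does.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
(a) Condition (R1) is clear. Write $f_v=f_{W\mid V}(\cdot\mid v)$, let $|\cdot|_2$ be the norm of $L_2(\mathbb R)$, and put
\[
\varphi(w\mid v_1,v_2)=\int h\{(v_1,w+w'),(v_2,w')\}f_{v_1}(w+w')f_{v_2}(w')\,dw'\le|f_{v_1}|_2|f_{v_2}|_2 .
\]
We claim that $\varphi$ is continuous in $w$. For a partition $(u_j)$ of $[0,\tau]$, replace $h$ by
$\sum_j\{S(u_{j-1}\mid x_1)-S(u_j\mid x_1)\}S(u_j\mid x_2)$. Then $\varphi$ becomes a finite sum of convolutions of $L_2$ functions, which is continuous. The error in $h$ is at most $\epsilon(x_2)=\max_j\{S(u_{j-1}\mid x_2)-S(u_j\mid x_2)\}$. So the error in $\varphi$ is at most $|f_{v_1}|_2|\epsilon f_{v_2}|_2$ uniformly in $w$, and this tends to zero with the mesh.

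Say $\beta_W>0$; the other case is symmetric. Near $\beta$,
\[
\psi(b)=E\int_{w_b}^\infty\varphi(w\mid V_1,V_2)\,dw,\qquad w_b=-b_V^T(V_1-V_2)/b_W .
\]
By dominated convergence, $\psi$ is continuously differentiable there, with gradient
$b_W^{-1}E\{(V_1-V_2,w_b)\,\varphi(w_b\mid V_1,V_2)\}$. The substitution $y=\beta_V^TV_2+\beta_Ww'$ gives the stated form.

(b) In a Cox model, $|h(X_1,X_2)-h(X_2,X_1)|\le|\tanh\{(Y_1-Y_2)/2\}|\le|Y_1-Y_2|$. The signs in \eqref{eq:sym} can differ only if $|Y_1-Y_2|\le2B|b-\beta|$. Hence
\[
|\psi(b)-\psi(\beta)|\le2B|b-\beta|\Pr(0<|Y_1-Y_2|\le2B|b-\beta|),
\]
and the probability tends to zero as $b\to\beta$.

(c) For each $x\ne0$ the set $\{b:b^Tx=0\}$ is null, so (R1) holds for almost every $b$ by Fubini's theorem. Split the expectation \eqref{eq:psi} according to the orthant containing $X_1-X_2$. After reflecting some coordinates, each of the $2^d$ parts is nondecreasing in every coordinate of $b$. A coordinatewise nondecreasing real function on $\mathbb R^d$ is differentiable almost everywhere \citep{chabrillac}.
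\end{proof}

\paragraph{Comparison with the earlier formula.}
From \eqref{eq:A}, $dA=-A\,d\Lambda-dM/K_C$. The process $L_\beta$ in Theorem 1 of \citet{bm} therefore satisfies $dL_\beta=-dA-A\,d\Lambda_{T\mid Y}$, where the subscript refers to the law of $T$ given $Y$. It follows that
\[
A(u)=S_{T\mid Y}(u\mid Y)\Bigl\{1-\int_0^u dL_\beta/S_{T\mid Y}\Bigr\}.
\]
With these two identities, the terms of their formula other than $\tilde H(\beta)\dot\beta$ add up to
\[
-\int_{-\infty}^Y\int_0^\tau S_{T\mid Y}(u\mid y)\,dA(u)\,dF_Y(y)-\int_Y^\infty\int_0^\tau A(u)\,dS_{T\mid Y}(u\mid y)\,dF_Y(y)-2\Psi_\tau,
\]
which is $\phi_\beta$.

\subsection{Remainder terms}

We use the following standard facts. Let $\mathcal F$ be a class with envelope $F$ whose $L_2(Q)$ covering numbers at radius $\epsilon\|F\|_{L_2(Q)}$ are at most $(c/\epsilon)^v$ for all $Q$. The constants below depend only on $c$, $v$ and, where it is bounded, $F$.
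\begin{itemize}
\item[(F1)] $E\sup_{\mathcal F}|\Gn f|\lesssim\|F\|$ \citep[Theorem 2.14.1]{vdvw}. The same bound holds for $n^{1/2}$ times a centred U-statistic of order two, since this is an average of means of independent pairs.
\item[(F2)] If $F$ is constant and $\|f\|\le\epsilon<1/2$ on $\mathcal F$, then $E\sup_{\mathcal F}|\Gn f|\lesssim\epsilon\{\log(1/\epsilon)\}^{1/2}+n^{-1/2}\log(1/\epsilon)$ \citep[Corollary 5.1]{cck}.
\item[(F3)] If $\mathcal F$ consists of kernels of order two and $F$ is constant, the degenerate parts of the U-statistics have expected supremum $O(1/n)$ \citep{nolan}.
\end{itemize}
We also use Dudley's entropy bound and Borell's inequality. The latter says that the supremum of a centred Gaussian process with variances at most $\varsigma^2$ exceeds its mean by more than $x$ with probability at most $\exp\{-x^2/(2\varsigma^2)\}$.

Let $\cZ(b)=n^{1/2}\{\hat\psi(b)-\psi(b)\}$, and let $\mathbb G$ be the centred Gaussian process with covariance $P(\phi_b\phi_{b'})$. For a set $\cB$, put
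\[
\mu[\cB]=E\osc_{\cB}\mathbb G,\qquad\hat\mu[\cB]=E_\xi\osc_{b\in\cB}n^{-1/2}\sum_i\xi_i\hat\phi_{b,i}.
\]
Since $E|\xi_1|=(2/\pi)^{1/2}$,
\begin{equation}\label{eq:diam}
\sup_{b,b'\in\cB}\|\phi_b-\phi_{b'}\|\le(\pi/2)^{1/2}\mu[\cB].
\end{equation}

\begin{lemma}\label{lem:proc}
Under Assumptions \ref{as:model} and \ref{as:nuis}, the following hold.
\begin{itemize}
\item[\rm(a)] $\sup_b|\cZ(b)-\Gn\phi_b|=o_P(1)$, $\sup_b|\cZ(b)|=O_P(1)$ and $n^{1/2}(\hat\beta-\beta)=\Gn\dot\beta+o_P(1)$.
\item[\rm(b)] $\hat\Omega=\Omega+o_P(1)$, and $\hat\sigma(a)=\|\phi_{\hat\beta}+a^T\dot\beta\|+(1+|a|)o_P(1)$ uniformly in $a$.
\item[\rm(c)] For any non-random sets $\cB_n$, $\mu[\cB_n]=O(1)$ and $\hat\mu[\cB_n]=\mu[\cB_n]+o_P(1)$. For $r\ge1$ and $\eta>0$,
\[
\limsup_n\Pr\Bigl(\osc_{\cB_n}\cZ>r\mu[\cB_n]+\eta\Bigr)\le e^{-(r-1)^2/\pi}.
\]
If the left side of \eqref{eq:diam} tends to zero for $\cB_n$, so does $\mu[\cB_n]$.
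\end{itemize}
\end{lemma}

\begin{proof}
The functions $J_b$ form a VC-subgraph class with index depending only on $d$. By Jensen's inequality, the $L_2(Q)$ distance between $\phi_b$ and $\phi_{b'}$ is bounded by a constant times the distance between $J_b$ and $J_{b'}$ under another probability measure, which does not depend on $b,b'$. So $\{\phi_b\}$ is uniformly bounded and has polynomial covering numbers, uniformly in $P$. The same is true of $\{\hat\phi_b\}$ in the empirical norm.

(a) Work in one half, conditionally on the other. By Lemma \ref{lem:dr}, the kernel $J_b(\hat H-H)$ has mean $O(P\bar R_n)$ uniformly in $b$. Its envelope $|\hat H-H|$ has $L_2$ norm $o_P(1)$, so its centred U-statistic is uniformly $o_P(n^{-1/2})$ by (F1). The U-statistic with kernel $J_bH$ has mean $\psi(b)$ and linear projection $\phi_b$, and (F3) bounds the rest. Averaging over the halves proves the first claim, and (F1) gives the second.

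Similarly, $|\hat G-G|\lesssim\delta_n(X)$ and $|E(\hat G-G\mid X)|\lesssim\bar R_n(X)+(\hat S-S)^2(t\mid X)$. Replacing $\hat G$ by $G$ thus changes the least squares slope by $o_P(n^{-1/2})$, which gives the third claim.

(b) Condition also on $O_i$ and apply (F1) to the average over $j$ that defines $\hat\phi_{b,i}$. With Lemma \ref{lem:dr}, this gives $n^{-1}\sum_i\sup_b\{\hat\phi_{b,i}-\phi_b(O_i)\}^2=o_P(1)$. Also $n^{-1}\sum_i|\hat{\dot\beta}_i-\dot\beta(O_i)|^2=o_P(1)$. Applying (F1) to products, we see that the empirical second moments of $(\hat\phi_b,\hat\phi_{b'},\hat{\dot\beta})$ differ from those of $(\phi_b,\phi_{b'},\dot\beta)$ under $P$ by $o_P(1)$, uniformly in $b,b'$. This proves (b).

(c) Dudley's bound gives the first and last claims. Fix $\epsilon$ and take an $\epsilon$-net of $\cB_n$ for the distance $\|\phi_b-\phi_{b'}\|$, of size bounded in $n$. For each of $\Gn\phi_b$, $\mathbb G(b)$ and the multiplier process, restricting to the net changes the oscillation by an amount whose (conditional) mean is $\lesssim\epsilon\{\log(1/\epsilon)\}^{1/2}+o_P(1)$. This follows from (F2), Dudley's bound and the proof of (b). On the net, the covariances of the multiplier process approach those of $\mathbb G$, and the multivariate central limit theorem applies to $\Gn\phi_b$ along subsequences on which the covariances converge.

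Letting $\epsilon\downarrow0$ gives $\hat\mu[\cB_n]=\mu[\cB_n]+o_P(1)$. With (a), it also bounds the probability in (c) by $\Pr(\osc_{\cB_n}\mathbb G>r\mu[\cB_n])+o(1)$. Borell's inequality and \eqref{eq:diam} finish the proof.
\end{proof}

Since $\psi(0)\gtrsim1$, Lemmas \ref{lem:path}--\ref{lem:proc} and \eqref{eq:F} remain true for the ratios \eqref{eq:ratio}. For Lemmas \ref{lem:path} and \ref{lem:proc}, expand the ratio uniformly in $b$; the new influence functions are bounded linear combinations of $\phi_b$ and $\phi_0$, so the covering bounds persist. For Lemma \ref{lem:score}, the scores constructed there are orthogonal to $\phi_0$. The proofs below therefore cover $C_\tau$ as well.

\subsection{Coverage and efficiency}

\begin{proof}[Proof of Theorem \ref{thm:ci}(a)]
The slope and radius in \eqref{eq:ci} are chosen from the data. We compare all of them with one non-random slope and radius.

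Write $|a|_\Omega=(a^T\Omega a)^{1/2}$ and $\cB(r)=\{b:n(b-\beta)^T\Omega^{-1}(b-\beta)\le r^2\}$. On any translate $\cB'$ of $\cB(r)$, the function $n^{1/2}a^Tb$ has oscillation $2r|a|_\Omega$. Hence, for any function $\zeta$,
\begin{equation}\label{eq:slope}
2r|a-a'|_\Omega\le n^{1/2}\osc_{b\in\cB'}\{\zeta(b)-a^Tb\}+n^{1/2}\osc_{b\in\cB'}\{\zeta(b)-a'^Tb\}.
\end{equation}
Define
\[
\Gamma(a,r)=n^{1/2}\osc_{b\in\cB(2r)}\{\psi(b)-a^Tb\},\qquad\mu(r)=\mu[\cB(2r)].
\]
The function $\Gamma(\cdot,r)$ is continuous and coercive, so it has a minimizer $a_r$. Put
\[
Q(r)=\Gamma(a_r,r)+r\mu(r),\qquad\sigma_r=\|\phi_\beta+a_r^T\dot\beta\|,\qquad\varsigma_r=\sigma_r+\mu(r).
\]
These are non-random and may depend on $n$. The function $Q$ is nondecreasing. We claim that
\begin{equation}\label{eq:scale}
\varsigma_r\gtrsim1+|a_r| .
\end{equation}
If $\beta\ne0$, taking the covariance with $s_\beta$ from Lemma \ref{lem:score}(a) gives $\sigma_r\gtrsim1$. If $\beta=0$, the same lemma gives $\|\phi_b-\phi_0\|\gtrsim1$ for $b\ne0$, so $\mu(r)\gtrsim1$ by \eqref{eq:diam}. In both cases $|a_r|\lesssim1+\sigma_r$, and \eqref{eq:scale} follows.

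\emph{Step 1: three inequalities at a fixed radius.}
Fix an integer $k\ge r_0$ and a number $y>0$. For a sequence $\eta_n$ tending to zero slowly enough, consider the event
\begin{gather*}
\hat\beta\in\cB(k),\qquad\osc_{\cB(2j)}\cZ\le j\mu(j)+\eta_n\quad(j=k,k+1),\\
|\cZ(\beta)+n^{1/2}a_k^T(\hat\beta-\beta)|\le y\sigma_k+\eta_n\varsigma_k .
\end{gather*}
By \eqref{eq:scale}, the variables $(\phi_\beta+a_k^T\dot\beta)/\varsigma_k$ are uniformly bounded, so the central limit theorem applies to them. With Lemma \ref{lem:proc}, the event fails with probability at most
\begin{equation}\label{eq:fail}
\Pr(|\xi_1|>y)+p(k)+o(1).
\end{equation}
We work on this event. We write $\preceq$ for an inequality that holds up to an $o_P(\varsigma_k)$ term \emph{not depending on the candidate $(a,r)$} in \eqref{eq:ci}. By \eqref{eq:scale}, every $o_P(1+|a_k|)$ term is of this kind.

On the event, $n^{1/2}\osc_{\cB(2k)}\{\hat\psi(b)-a_k^Tb\}\preceq Q(k)$. Comparing the points $\hat\beta$ and $\beta$ gives
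\begin{equation}\label{eq:I}
\mathcal E:=n^{1/2}|\hat\Psi_\tau-\Psi_\tau|\preceq y\sigma_k+Q(k).
\end{equation}

Next, the translate of $\cB(r_0)$ centred at $\hat\beta$ lies in $\cB(2k)$. With probability tending to one it also lies in $\hat\cB(3r)$ for all $r>r_0$, and $|\cdot|_{\hat\Omega}\le2|\cdot|_\Omega$. Applying \eqref{eq:slope} with $\zeta=\hat\psi$ gives $2r_0|a-a_k|_\Omega\preceq\hat\Gamma(a,r)+Q(k)$. By Lemma \ref{lem:proc}(b), \eqref{eq:diam} and $\mu(k)\le Q(k)/r_0$,
\[
\sigma_k\preceq\hat\sigma(a_k)+2\mu(k)\le\hat\sigma(a)+2|a-a_k|_\Omega+2\mu(k)\preceq\hat\sigma(a)+\frac{\hat\Gamma(a,r)+3Q(k)}{r_0}.
\]
Since $r_0\ge3(z+1)$, we conclude that
\begin{equation}\label{eq:II}
y'\sigma_k-Q(k)\preceq y'\hat\sigma(a)+\tfrac13\hat\Gamma(a,r)\qquad(0\le y'\le z+1).
\end{equation}

Finally, let $r>k$. The set $\cB(2k+2)$ lies in the translate of $\cB(3k+2)$ centred at $\hat\beta$. With probability tending to one, it therefore lies in $\hat\cB(3k+3)\subset\hat\cB(3r)$. Hence $\mu(k+1)\le\hat\mu(r)+o_P(1)$ by Lemma \ref{lem:proc}(c), and $\Gamma(a,k+1)\preceq\hat\Gamma(a,r)+(k+1)\mu(k+1)$. As $a_{k+1}$ is a minimizer,
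\begin{equation}\label{eq:III}
Q(k+1)\preceq\hat\Gamma(a,r)+2r\hat\mu(r)\qquad(r>k).
\end{equation}

\emph{Step 2: the critical radius.}
Let $k_n$ be the smallest integer $k\ge r_0$ with $Q(k+1)>2^{-k}\sigma_k$, and let $k_n=\infty$ if there is none. By passing to subsequences, we may assume that $k_n$ is constant or tends to infinity. Write $\hat w(a,r)$ for the expression in braces in \eqref{eq:ci}.

Suppose first that $k_n=k$ is constant. Apply Step 1 with $y=z+2^{-k}$. By \eqref{eq:r0}, the bound \eqref{eq:fail} is at most $\alpha+o(1)$. There are two kinds of candidates.

If $r>k$, then \eqref{eq:II} with $y'=z$, together with \eqref{eq:III}, gives
\[
\hat w(a,r)\succeq z\sigma_k-Q(k)+\tfrac{11}3Q(k+1)\ge z\sigma_k+\tfrac83Q(k+1).
\]
By \eqref{eq:I} and the definition of $k$, we have $\mathcal E\preceq z\sigma_k+2Q(k+1)$. The gap is $\frac23Q(k+1)$, and $Q(k+1)\ge\max\{2^{-k}\sigma_k,\mu(k)\}\ge2^{-k-1}\varsigma_k$.

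If $r_0<r\le k$, then $Q(k)\le2^{1-k}\sigma_{k-1}$ by minimality of $k$. Applying \eqref{eq:slope} to $\psi$ on $\cB(2r_0)$ gives $\sigma_{k-1}\le\sigma_k+|a_k-a_{k-1}|_\Omega\le\sigma_k+Q(k)$. Since $k\ge4$, it follows that $Q(k)\le3\cdot2^{-k}\sigma_k$. Now \eqref{eq:II} with $y'=z+2^{3-k}$, and \eqref{eq:I}, give
\[
\hat w(a,r)\succeq(z+5\cdot2^{-k})\sigma_k,\qquad\mathcal E\preceq(z+4\cdot2^{-k})\sigma_k .
\]
The gap is $2^{-k}\sigma_k\ge2^{-k-1}\varsigma_k$, because $\mu(k)\le Q(k)\le\sigma_k$.

In both cases the gap is at least a fixed multiple of $\varsigma_k$, so it absorbs the $o_P(\varsigma_k)$ terms for all candidates at once. Hence $\Pr(\mathcal E>\hat w)\le\alpha+o(1)$.

Suppose next that $k_n\to\infty$, and fix a large $k$. Eventually $Q(k)\le Q(k+1)\le2^{-k}\sigma_k$, so $\varsigma_k\le2\sigma_k$. Apply Step 1 with $y=z-3\cdot2^{-k}$. Then \eqref{eq:I} gives $\mathcal E\preceq(z-2\cdot2^{-k})\sigma_k$, while \eqref{eq:II} with $y'=z$ gives $\hat w\succeq(z-2^{-k})\sigma_k$. Therefore
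\[
\limsup_n\Pr(\mathcal E>\hat w)\le\Pr(|\xi_1|>z-3\cdot2^{-k})+p(k).
\]
The right side tends to $\alpha$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}(b)]
Put $a^*=\nabla\psi(\beta)$, $\sigma=\|D^*_{\Psi_\tau}\|$ and $\cB_n=\{b:|b-\beta|\le n^{-1/4}\}$. By (R1) and Lemma \ref{lem:proc}(c), $\mu[\cB_n]\to0$, $\hat\mu[\cB_n]=o_P(1)$ and $\osc_{\cB_n}\cZ=o_P(1)$. With (R2),
\[
n^{1/2}(\hat\Psi_\tau-\Psi_\tau)=\cZ(\hat\beta)+n^{1/2}\{\psi(\hat\beta)-\psi(\beta)\}=\Gn(\phi_\beta+a^{*T}\dot\beta)+o_P(1).
\]
For a fixed $r$, the set $\hat\cB(3r)$ lies within $O_P(n^{-1/2})$ of $\beta$. So $\hat\Gamma(a^*,r)$ and $\hat\mu(r)$ are $o_P(1)$. Also $\hat\sigma(a^*)=\sigma+o_P(1)$. Thus $\hat w\le(z+2^{3-r})\sigma+o_P(1)$ for every $r>r_0$.

Conversely, the analogue of \eqref{eq:slope} on $\hat\cB(3r_0)$ gives $6r_0|a-a^*|_{\hat\Omega}\le\hat\Gamma(a,r)+\hat\Gamma(a^*,r_0)$ for every candidate. Hence, uniformly in $(a,r)$,
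\[
\hat w(a,r)\ge z\hat\sigma(a^*)-z|a-a^*|_{\hat\Omega}+4\hat\Gamma(a,r)\ge z\sigma-o_P(1).\qedhere
\]
\end{proof}

\subsection{Optimal rates}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For a local perturbation $P'$, the likelihood ratio of the sample has second moment $(1+\|s_n\|^2/n)^n=O(1)$. So statements of the form $o_P$ and $O_P$ carry over from $P$ to $P'$.

Assumption \ref{as:nuis} also carries over. The survival functions under $P$ and $P'$ differ by $O(n^{-1/2})$. By \eqref{eq:swap} and Lemma \ref{lem:dr}, the remainder under $P'$ is
\[
E_{P'}\{\hat A(u)-A(u)\mid X\}+O(n^{-1})=R_n(u,X)+O\{n^{-1/2}\delta_n(X)+n^{-1}\}.
\]
As $P'\in\mathcal P_{2B}$ eventually, Theorem \ref{thm:ci}(a) shows that $\hat I$ is locally valid.

Assume (i). Then $\omega(\rho_n)=O_P(\varepsilon_n)$ for any random $\rho_n=O_P(n^{-1/2})$. By Lemma \ref{lem:proc}(a), $\hat\Psi_\tau-\Psi_\tau(P)=O_P(\varepsilon_n)$. The candidate $a=0$, $r=r_0+1$ gives $n^{-1/2}\hat w\le O_P(n^{-1/2})+8\omega(\rho_n)$ for such a $\rho_n$. So $\hat I$ satisfies (iii). By Lemma \ref{lem:path} and (i),
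\begin{equation}\label{eq:shift}
\Psi_\tau(P')-\Psi_\tau(P)=O(\varepsilon_n)\quad\text{for every local perturbation }P'.
\end{equation}
Hence $\hat\Psi_\tau$ satisfies (ii). This proves (iv), which trivially implies (ii) and (iii).

Each of (ii) and (iii) implies \eqref{eq:shift}. Under (ii), when the data come from $P'$, the estimator is within $O_{P'}(\varepsilon_n)$ of both values. Under (iii), all of $I$ is within $O_{P'}(\varepsilon_n)$ of $\Psi_\tau(P)$, and $I$ contains $\Psi_\tau(P')$ with probability bounded away from zero.

It remains to show that \eqref{eq:shift} implies (i). In \eqref{eq:F}, points $(b,\vartheta)$ within $O(n^{-1/2})$ of $(\beta,0)$ are local perturbations. Choose $b_n\ne0$ with $|b_n-\beta|\le n^{-1/2}$, and take $s=s_{b_n}$ from Lemma \ref{lem:score}(a). Then, for large $n$,
\[
F(b_n,n^{-1/2})-F(b_n,0)=n^{-1/2}P(\phi_{b_n}s_{b_n})+O(n^{-1})\gtrsim n^{-1/2},
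\]
so $n^{-1/2}=O(\varepsilon_n)$. Next fix $r$, and choose $b_n$ with $|b_n-\beta|\le rn^{-1/2}$ and $|\psi(b_n)-\psi(\beta)|\ge\omega(rn^{-1/2})/2$. By \eqref{eq:F},
\[
F(b_n,0)-\Psi_\tau(P)=\psi(b_n)-\psi(\beta)+O(n^{-1/2}).
\]
Hence $\omega(rn^{-1/2})=O(\varepsilon_n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:auc}]
The kernel $\{1-A_1(t)\}A_2(t)$ satisfies the bounds of Lemma \ref{lem:dr}. So Lemmas \ref{lem:path} and \ref{lem:proc} and equation \eqref{eq:F} hold with the same proofs. Under (R1), the proofs of Theorems \ref{thm:eif} and \ref{thm:ci}(b) use nothing else except the bound on $\Omega$, which is unchanged.

The other two proofs also use the scores $s_b$ of Lemma \ref{lem:score}(a), for $b\ne0$ near $\beta$. Under the stated condition, the residual of $\phi_b$ after projection on $\dot\beta$ has the required properties; here $\phi_0=0$. The condition holds with $c/2$ along local perturbations, since $\beta$, $\dot\beta$ and $\phi_b$ change by $O(n^{-1/2})$ uniformly in $b$.
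\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andrews(2018)]{andrews} Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. \emph{Rev. Econ. Stat.} 100, 337--348.

\bibitem[Andrews and Mikusheva(2016)]{mikusheva} Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.

\bibitem[Berger and Boos(1994)]{berger} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

\bibitem[Breum and Martinussen(2025)]{bm} Breum, M. S. and Martinussen, T. (2025). Efficient nonparametric estimators of discrimination measures with censored survival data. \emph{J. R. Stat. Soc. B}, doi:10.1093/jrsssb/qkaf044. Statements and numbering refer to arXiv:2409.05632.

\bibitem[Cai et~al.(2013)]{cai} Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.

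\bibitem[Chabrillac and Crouzeix(1987)]{chabrillac} Chabrillac, Y. and Crouzeix, J.-P. (1987). Continuity and differentiability properties of monotone real functions of several real variables. \emph{Math. Programming Stud.} 30, 1--16.

\bibitem[Chaudhuri and Zivot(2011)]{chaudhuri} Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{J. Econometrics} 164, 239--251.

\bibitem[Chernozhukov et~al.(2014)]{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

\bibitem[Escanciano and Terschuur(2022)]{escanciano} Escanciano, J. C. and Terschuur, J. R. (2022). Debiased machine learning U-statistics. arXiv:2206.05235.

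\bibitem[Fang and Santos(2019)]{fang} Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86, 377--412.

\bibitem[Feng et~al.(2019)]{feng} Feng, K., Hong, H., Tang, K. and Wang, J. (2019). Decision making with machine learning and ROC curves. arXiv:1905.02810.

\bibitem[Gerds et~al.(2013)]{gerds} Gerds, T. A., Kattan, M. W., Schumacher, M. and Yu, C. (2013). Estimating a time-dependent concordance index for survival prediction models with covariate dependent censoring. \emph{Stat. Med.} 32, 2173--2184.

\bibitem[G\"onen and Heller(2005)]{gonen} G\"onen, M. and Heller, G. (2005). Concordance probability and discriminatory power in proportional hazards regression. \emph{Biometrika} 92, 965--970.

\bibitem[Han(1987)]{han} Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J. Econometrics} 35, 303--316.

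\bibitem[Harrell et~al.(1982)]{harrell} Harrell, F. E., Califf, R. M., Pryor, D. B., Lee, K. L. and Rosati, R. A. (1982). Evaluating the yield of medical tests. \emph{JAMA} 247, 2543--2546.

\bibitem[Heagerty and Zheng(2005)]{heagerty} Heagerty, P. J. and Zheng, Y. (2005). Survival model predictive accuracy and ROC curves. \emph{Biometrics} 61, 92--105.

\bibitem[Hirano and Porter(2012)]{hirano} Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

\bibitem[Laber and Murphy(2011)]{laber} Laber, E. B. and Murphy, S. A. (2011). Adaptive confidence intervals for the test error in classification. \emph{J. Amer. Statist. Assoc.} 106, 904--913.

\bibitem[Lepski(1990)]{lepski} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Nolan and Pollard(1987)]{nolan} Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. \emph{Ann. Statist.} 15, 780--799.

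\bibitem[Robins(2004)]{robins} Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.

\bibitem[Rubin and van der Laan(2007)]{rubin} Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. \emph{Int. J. Biostat.} 3, Article 4.

\bibitem[Sherman(1993)]{sherman} Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61, 123--137.

\bibitem[Uno et~al.(2011)]{uno} Uno, H., Cai, T., Pencina, M. J., D'Agostino, R. B. and Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. \emph{Stat. Med.} 30, 1105--1117.

\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

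\bibitem[Vansteelandt and Dukes(2022)]{vansteelandt} Vansteelandt, S. and Dukes, O. (2022). Assumption-lean inference for generalised linear model parameters. \emph{J. R. Stat. Soc. B} 84, 657--685.

\bibitem[Wolock et~al.(2023)]{wolock} Wolock, C. J., Gilbert, P. B., Simon, N. and Carone, M. (2023). Assessing variable importance in survival analysis using machine learning. arXiv:2311.12726.

\end{thebibliography}

\end{document}
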